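# A short proof of the nonexistence of nontrivial unbiased tests for high-dimensional normal linear models with fixed design matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the testing of regression coefficients in a normal linear model with unknown variance, a fixed design matrix of full row rank, and fewer nuisance predictors than observations. Wang and Xu proved that every nontrivial level $\alpha$ test in this model has power below $\alpha$ at some alternatives with arbitrarily large signal to noise ratio. Their proof rests on the Lebesgue density theorem. We prove the full statement by rotating a pair of independent normal vectors through a small angle. The argument uses only inner regularity, Fubini's theorem and bounded convergence. A variant gives the exact worst-case power of every test whenever the error vector has a density.

**Keywords** Fixed design matrix · High-dimensional test · Inner regularity · Linear model · Unbiasedness

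**Mathematics Subject Classification (2010)** 62H15 · 62J05

## 1 Introduction

Suppose a response $\mathbf y\in\mathbb R^n$ follows the model

$$\mathbf y=\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b+\phi^{-1/2}\boldsymbol\xi. \tag{1}$$

The matrices $\mathbf X_a\in\mathbb R^{n\times q}$ and $\mathbf X_b\in\mathbb R^{n\times p}$ are fixed. The coefficients $\boldsymbol\beta_a,\boldsymbol\beta_b$ and the precision $\phi>0$ are unknown, and the law of the error vector $\boldsymbol\xi$ does not depend on them. The hypotheses of interest are

$$\mathcal H_0:\boldsymbol\beta_b=0\quad\text{versus}\quad\mathcal H_1:\boldsymbol\beta_b\ne0. \tag{2}$$

We work in the large $p$, small $q$ setting, where $q<n$ and the columns of $[\mathbf X_a;\mathbf X_b]$ span $\mathbb R^n$.

Several limitations of inference in such models are known. Goeman et al. (2006) observed that their score test has little power against many alternatives. Azriel (2019) showed that, conditionally on the design and without restrictions on the coefficients, the error variance has no consistent estimator. McCormack and Hoff (2022) remarked that nonidentifiability of the coefficients is an obstacle to unbiased testing. Wang and Xu (2021), Theorem 1, showed that the obstacle persists far from the null hypothesis. Under normal errors, a level $\alpha$ test that is not almost everywhere equal to $\alpha$ has power strictly below $\alpha$ at some alternatives with arbitrarily large signal to noise ratio. This theorem motivates their Bayesian test, and it is the result we reprove.

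The only earlier proof known to us is the original one. It applies the Lebesgue density theorem to a set on which the test is small. It then splits a normal integral into three regions and balances the size of a cube against the precision, using bounds on the normal density and tails. A second argument exhausts almost all of $\mathbb R^n$ by sets to which this estimate applies. One could shorten the proof by quoting the convergence of Gaussian smoothing for bounded measurable functions, but the quoted theorem would then carry the difficulty.

In this paper, we find the required alternative by a single averaging step over a closed set. No differentiation, covering, smoothing or completeness theorem is used, and no normal density or tail is estimated. A variant of the argument shows that, for errors with any density, the worst-case power of a test equals its essential infimum.

The ingredients have precedents. Trading error variance for the variance of a normal prior on the mean is the device of Azriel (2019), Lemma 3.1. Our limiting step is the closed set case of a known fact, namely that Borel maps preserve convergence in probability of identically distributed variables; see, e.g., Barlow et al. (1998). For general errors we compare a compact set with its small translates, as in elementary proofs of the theorem of Steinhaus (1920); see Stromberg (1972). We prove what we need from each of these. Our contribution is to combine them into a direct proof of the testing theorem.

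Section 2 states the theorem and explains the argument. Section 3 treats general errors, and Section 4 concludes. The proofs are in the Appendix.

## 2 Nonexistence of unbiased tests

We impose the design conditions of Wang and Xu (2021).

**Assumption 1** *The design satisfies $\operatorname{Rank}(\mathbf X_a)=q<n$ and $\operatorname{Rank}([\mathbf X_a;\mathbf X_b])=n$.*

Let $\Theta=\mathbb R^q\times\mathbb R^p\times(0,\infty)$ be the set of parameters $\boldsymbol\theta=(\boldsymbol\beta_a,\boldsymbol\beta_b,\phi)$. A test is a Borel function $\varphi:\mathbb R^n\to[0,1]$. It has level $\alpha$ if $\mathrm E_{\boldsymbol\theta}[\varphi(\mathbf y)]\le\alpha$ whenever $\boldsymbol\beta_b=0$. Write $\lambda$ for Lebesgue measure on $\mathbb R^n$, and $\tilde{\mathbf P}_a$ for the orthogonal projection onto the orthogonal complement of the column space of $\mathbf X_a$. The signal to noise ratio is

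$$R(\boldsymbol\theta)=\phi\,\boldsymbol\beta_b^\top\mathbf X_b^\top\tilde{\mathbf P}_a\mathbf X_b\boldsymbol\beta_b .$$

By Assumption 1, every $\mu\in\mathbb R^n$ can be written as $\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b$, and then $\tilde{\mathbf P}_a\mu=\tilde{\mathbf P}_a\mathbf X_b\boldsymbol\beta_b$. Taking $\phi=\sigma^{-2}$, we see that for every $\mu\in\mathbb R^n$ and $\sigma>0$ there is a $\boldsymbol\theta\in\Theta$ with

$$\mathrm E_{\boldsymbol\theta}[\varphi(\mathbf y)]=\pi(\mu,\sigma):=\mathrm E\,\varphi(\mu+\sigma\boldsymbol\xi),\qquad R(\boldsymbol\theta)=\|\tilde{\mathbf P}_a\mu\|^2/\sigma^2. \tag{3}$$

**Theorem 1** (Wang and Xu, 2021) *Let Assumption 1 hold and let $\boldsymbol\xi\sim\mathcal N_n(0,\mathbf I_n)$. Let $\varphi$ be a test of level $\alpha\in(0,1)$ with $\lambda(\{\varphi\ne\alpha\})>0$. Then for each $M\ge0$, some $\boldsymbol\theta\in\Theta$ satisfies*

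$$R(\boldsymbol\theta)>M\quad\text{and}\quad\mathrm E_{\boldsymbol\theta}[\varphi(\mathbf y)]<\alpha .$$

The idea is to read the vector $Y_t=Y\cos t+Z\sin t$, with $Y$ and $Z$ independent standard normal vectors, in two ways. Given $Y$, it is an observation from an alternative with signal to noise ratio $\|\tilde{\mathbf P}_aY\|^2\cot^2t$, which is large for small $t$. Unconditionally, it has the same law as $Y$, so the move from $Y$ to $Y_t$ is exactly as likely to leave a set as to enter it. A closed set cannot be entered from a given outside point by a sufficiently small move, so it is also rarely left. It remains to choose a closed set on which $\varphi$ stays below $\alpha$.

That set is supplied by inner regularity: *every Borel set of positive Lebesgue measure contains a compact set of positive Lebesgue measure* (Cohn, 2013, Proposition 1.4.1). Regularity belongs to the basic construction of $\lambda$, and the usual proofs of the density theorem already presuppose it.

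*Remark 1* The proof uses the level condition only at $\boldsymbol\theta=(0,0,1)$.

## 3 Worst-case power under general errors

Normality gives $Y_t$ the same law as $Y$. For other errors, translation invariance of $\lambda$ can play the same role. Let $\operatorname{ess\,inf}\varphi$ denote the largest $m$ such that $\varphi\ge m$ a.e. $\lambda$.

**Theorem 2** *Let Assumption 1 hold and let $\boldsymbol\xi$ have a Lebesgue density $f$ on $\mathbb R^n$. Then for every test $\varphi$ and every $M\ge0$,*

$$\inf_{\boldsymbol\theta\in\Theta:\,R(\boldsymbol\theta)>M}\mathrm E_{\boldsymbol\theta}[\varphi(\mathbf y)]=\operatorname{ess\,inf}\varphi. \tag{4}$$

*If also $f>0$ a.e. on a ball centered at the origin, then Theorem 1 holds with this law of $\boldsymbol\xi$ in place of the normal law.*

Theorem 2 requires neither independence nor moments of the errors. Under its density assumption, a nonrandomized test of level $\alpha<1$ vanishes on a set of positive Lebesgue measure. By (4), its worst-case power is zero, however large $M$ is.

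*Remark 2* The positivity condition in the last assertion cannot simply be deleted. Take $n=3$, $\mathbf X_a=(0,0,1)^\top$ and $\mathbf X_b=\mathbf I_3$, and let the coordinates of $\boldsymbol\xi$ be independent and uniform on $[-2,-1]\cup[1,2]$. Under $\mathcal H_0$ we have $|y_1|\le2|y_2|$ almost surely. Hence the test that equals $1$ on $\{|y_1|>2|y_2|\}$ and $\alpha$ elsewhere has level $\alpha$, is nontrivial, and has power at least $\alpha$ everywhere.

## 4 Conclusions

We have given an elementary proof of the impossibility theorem of Wang and Xu (2021) under its original assumptions. Its key step is that a small rotation of a normal pair rarely carries the first vector out of a closed set. Under the same design conditions, replacing rotations by translations gives the exact worst-case power for all errors with a density.

## Appendix

*Proof* (***Proof of Theorem 1***) Let $Y,Z$ be independent $\mathcal N_n(0,\mathbf I_n)$ vectors. The law of $Y$ belongs to the null hypothesis and has a positive density. Thus $\mathrm E\,\varphi(Y)\le\alpha$ and $\Pr(\varphi(Y)\ne\alpha)>0$, which together give $\Pr(\varphi(Y)<\alpha)>0$. Also $\tilde{\mathbf P}_aY\ne0$ almost surely, since $q<n$. So for some $\delta\in(0,\alpha)$, the set

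$$\{x\in\mathbb R^n:\ \varphi(x)\le\alpha-\delta,\ \|\tilde{\mathbf P}_ax\|\ge\delta\}$$

has positive measure. By inner regularity, it contains a closed set $K$ with $\Pr(Y\in K)>0$.

For $0<t<\pi/2$, the vector $Y_t=Y\cos t+Z\sin t$ has the same law as $Y$. Subtracting $\Pr(Y\in K,\,Y_t\in K)$ from both sides of $\Pr(Y\in K)=\Pr(Y_t\in K)$ gives

$$\Pr(Y\in K,\ Y_t\notin K)=\Pr(Y\notin K,\ Y_t\in K). \tag{5}$$

As $t\downarrow0$, the right side tends to $0$ by bounded convergence, because $Y_t\to Y$ and the complement of $K$ is open.

By Fubini's theorem and the bound $\varphi\le\alpha-\delta+\mathbf 1_{K^c}$,

$$\mathrm E[\pi(Y\cos t,\sin t)\mid Y\in K]=\mathrm E[\varphi(Y_t)\mid Y\in K]\le\alpha-\delta+\Pr(Y_t\notin K\mid Y\in K).$$

By (5), we can fix $t$ so small that the right side is less than $\alpha$ and $\delta^2\cot^2t>M$. Then $\pi(x\cos t,\sin t)<\alpha$ for some $x\in K$. The parameter $\boldsymbol\theta$ given by (3) for $(\mu,\sigma)=(x\cos t,\sin t)$ has power less than $\alpha$, and $R(\boldsymbol\theta)\ge\delta^2\cot^2t>M$. $\square$

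*Proof* (***Proof of Theorem 2***) Put $m=\operatorname{ess\,inf}\varphi$. Since $\mathbf y$ has a density under every $\boldsymbol\theta$, the left side of (4) is at least $m$.

For the reverse inequality, fix $c>m$. The set $\{\varphi\le c\}$ has positive Lebesgue measure, while the kernel of $\tilde{\mathbf P}_a$ is null. By inner regularity, there are $\delta>0$ and a compact set $K$ with $\lambda(K)>0$ such that $\varphi(x)\le c$ and $\|\tilde{\mathbf P}_ax\|\ge\delta$ for all $x\in K$. Fubini's theorem, translation invariance and the bound $\varphi\le c+\mathbf 1_{K^c}$ give, for every $\sigma>0$,

$$\inf_{\mu\in K}\pi(\mu,\sigma)\le\frac1{\lambda(K)}\,\mathrm E\int_K\varphi(\mu+\sigma\boldsymbol\xi)\,\mathrm d\mu\le c+\frac{\mathrm E\,\lambda\big((K+\sigma\boldsymbol\xi)\setminus K\big)}{\lambda(K)}. \tag{6}$$

The sets $D_r=\{x:0<\operatorname{dist}(x,K)\le r\}$ are bounded and decrease to the empty set as $r\downarrow0$, so $\lambda(D_r)\to0$. Since $K$ is closed, $(K+\sigma\boldsymbol\xi)\setminus K$ lies in $D_{\sigma\|\boldsymbol\xi\|}$. Its measure is also at most $\lambda(K)$, so the last term of (6) tends to $0$ as $\sigma\downarrow0$ by bounded convergence. For small $\sigma$, every $\mu\in K$ satisfies $\|\tilde{\mathbf P}_a\mu\|^2/\sigma^2\ge\delta^2/\sigma^2>M$. By (3), the left side of (4) is therefore at most $c$. Letting $c\downarrow m$ proves (4).

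Finally, suppose $f>0$ a.e. on a ball $B$ centered at the origin, and let $\varphi$ have level $\alpha$. If $m\ge\alpha$, then for each integer $k\ge1$ the variable $\varphi(k\boldsymbol\xi)-\alpha$ is almost surely nonnegative. Its mean is nonpositive by the level condition, so it vanishes almost surely. Hence $\varphi=\alpha$ a.e. on each ball $kB$, and so a.e. on $\mathbb R^n$. Thus $\lambda(\{\varphi\ne\alpha\})>0$ forces $m<\alpha$, and (4) supplies the required $\boldsymbol\theta$. $\square$
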